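# Learning Markov decision processes with observation costs from a single trajectory: square-root regret and the fourth root of the diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller acts for $T$ steps, without resets, in an unknown finite Markov decision process whose state is hidden. At any step it can pay $c$ to see the state, without disturbing it, together with the reward accumulated since its last payment. Regret is measured against the best controller that knows the model and pays the same price. Nothing is assumed about mixing, about the quality of free signals, or about how often it is optimal to observe.

Suppose the learner knows a bound $(1+c)b$ on the span of the optimal values and a bound $D\le\infty$ on the diameter. We give an algorithm, not computationally efficient, whose expected regret is at most
$$(1+c)\min\{(bD)^{1/4}T^{1/2},\ b^{1/3}T^{2/3}\}$$
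times a polynomial in the size of the model and $\log T$. For $c=b=1$ we also determine all attainable exponents. Regret $D^\alpha T^\beta$, with $\alpha\ge0$ and such a polynomial coefficient, is possible if and only if $\beta\ge1/2$ and $2\alpha+3\beta\ge2$.

## 1 Introduction

In inspection, maintenance and navigation problems, the state of a Markov decision process (MDP) is often available only at a price. Hansen (1997) proposed such problems as a tractable class of partially observable MDPs (POMDPs). He showed that policy iteration solves them when the model is known and it is optimal to observe at finite intervals.

When the model is unknown, observations must also be bought in order to learn it. The obvious method is to observe at every step until the model is accurate, and then to plan. In the analysis below, this method spends about $N^2$ observations to make a plan of $N$ steps reliable. Ending every plan with an observation costs about $T/N$ more, so the regret is of order $T^{2/3}$. The difficulty is that a good controller may go arbitrarily long without observing, and model errors compound over that time.

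We show that the rate $\sqrt T$ of completely observable MDPs can nevertheless be attained, with a polynomial coefficient, whenever a finite bound $D$ on the diameter is known. With no other knowledge the regret is $(1+c)\sqrt{DT}$, up to a polynomial in the model size and $\log T$. This dependence on $D$ and $T$ is already necessary when $c=0$ (Jaksch, Ortner, & Auer, 2010).

Observation costs do change the role of the diameter. With free observations, a known bound on the span gives $\sqrt T$ regret however large the diameter is (Bartlett & Tewari, 2009). With unit cost and bounded span, the best bound of order $\sqrt T$ with a polynomial coefficient is $D^{1/4}\sqrt T$. The best one that does not involve $D$ is $T^{2/3}$.

Learning with observation costs goes back to Hansen, Barto, and Zilberstein (1997), who adapted Q-learning to it. The closest finite-sample results are episodic. Nam, Fleming, and Brunskill (2021) bound the sample complexity of a method that observes at every step while it learns. Ryabchenko and Mou (2025), whose convention for reporting rewards we share, obtain square-root regret when a sufficiently accurate feature map is supplied. Lee et al. (2023) assume that the states are revealed for free after every episode.

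For average-reward POMDPs, Xiong et al. (2022) obtain regret $T^{2/3}$, and Russo, Metelli, and Restelli (2025) obtain $\sqrt T$ when the observation model is known. Both require positive transition probabilities and observation matrices of full rank. Ortner et al. (2012) obtain $\sqrt T$ for restless bandits, with constants that depend on mixing times. We know of no earlier $\sqrt T$ bound with a polynomial coefficient for the setting considered here.

Our algorithm follows an optimistic plan and buys extra observations at regular intervals. It uses the shortest interval at which the remaining candidate models still disagree too much. The main step of the analysis shows that agreement at all shorter intervals makes the predictions at the chosen interval almost affine in the transition probabilities. A pigeonhole argument then limits how often each interval can be chosen. Optimism over a likelihood confidence set is standard (Liu et al., 2022), and the counting is in the spirit of eluder dimension (Russo & Van Roy, 2013).

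Section 2 defines the problem. Section 3 gives the algorithm and its regret bound. Section 4 gives the example behind the lower bound.

## 2 Model

Let $S$, $A$, $Z$ and $R\subset[0,1]$ be finite sets of states, actions, signals and rewards. A *model* $\theta$ specifies, for each pair $(s,a)$, a distribution $\theta(\cdot|s,a)$ of the triple $(s',z,r)$. We call this distribution a *row*. A model has $d=|S|^2|A||Z||R|$ entries, and the true model is denoted $P$.

The initial state $s_0$ is known. At each step the controller chooses an action and decides whether to buy an observation. It sees $z$ for free. If it buys, it pays $c\ge0$ and is told $s'$ and the sum of the rewards since the previous observation.

When $|Z|=1$, an action gives either perfect information or none, as in Hansen's basic model. A general $Z$ allows imperfect information, including visible rewards. Unlike Hansen, we do not discount, and an observation accompanies an action rather than occupying a step.

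A *plan* of length $t$ consists of a starting state and a deterministic rule for making these choices for $t$ steps on the basis of what has been seen. Its *return* $G$ is its total reward minus its observation costs. Let $V^\theta_t(s)$ be the largest expected return under $\theta$ of a plan of length $t$ from $s$. The *regret* of a learner is $V_T^P(s_0)$ minus the learner's expected return over $T$ steps.

The learner knows $S,A,Z,R,c,T$, a number $b\ge1$, and a value $D\in\{1,2,\dots,\infty\}$. The true model satisfies two conditions.

*Span.* There is a gain $g\in[0,1]$ such that, with $B=(1+c)b$,
$$|V_t(s)-tg|\le B\qquad\text{for all }s\text{ and all }t\le T.\tag{1}$$

*Diameter.* A controller that knows the model and observes at every step can move from any state to any other in expected time at most $D$. This condition is vacuous if $D=\infty$.

**Lemma 1** *If $D<\infty$, then (1) holds with $b=2D$.*

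Proof. From $s'$, travel to $s$ while observing, and then follow the optimal plan of length $t$ from $s$ until time runs out. This gives $V_t(s')\ge V_t(s)-(1+c)D$.

The sequence $\max_sV_t(s)$ is subadditive. The sequence $\min_sV_t(s)-c$ is superadditive, because one observation joins two plans. By Fekete's lemma the two have a common growth rate $g\in[0,1]$, and $\min_sV_t(s)-c\le tg\le\max_sV_t(s)$. Hence $|V_t(s)-tg|\le(1+c)D+c$. □

## 3 Algorithm

We first set up the means of comparing and eliminating models. We then describe the two stages of the algorithm and bound the regret. Throughout, $C$ denotes an absolute constant that may change between occurrences.

### 3.1 Audited runs

To run a plan $e$ with *audit interval* $j$ is to follow it while also observing after every $j$th step. The plan ignores the extra observations, and their cost is not included in its return $G$. The *record* of the run is everything seen during it. Its law under $\theta$ is written $\theta_{e,j}$. A run with interval $1$ is *fully observed*. The record at interval $2j$ is a function of the record at interval $j$.

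The audits divide the record into *blocks* of $j$ steps. Given the earlier blocks, the next block is the record of some plan $f$ of length $j$ from a known state. We abbreviate its law $\theta_{f,j}$ to $\theta_f$.

We compare laws by the Hellinger distance $h$, where $h^2(p,q)=\sum(\sqrt p-\sqrt q)^2\le2$. It is a metric, it is at least the total variation distance, and it does not increase when a function is applied to the outcome. Its square is jointly convex and is at most $\chi^2(p\|q)=\sum(p-q)^2/q$.

The next lemma is a form of the known chain rules for this distance (Jacod & Shiryaev, 2003; Jayram, 2009). We prove the version we need.

**Lemma 2** *Let $p$ and $q$ be laws of a finite sequence, with conditional laws $p_t,q_t$ specified after every history. Let $X=\sum_th^2(p_t,q_t)$.*

*(a) $\frac13E_p\min(1,X)\le h^2(p,q)\le36\,E_p\min(1,X)$.*

*(b) If after every history the two laws of the remaining sequence have $h^2\le1/6$, then $E_pX\le18\,h^2(p,q)$.*

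Proof. Put $a_t=\sum\sqrt{p_tq_t}=1-h^2(p_t,q_t)/2$. When $a_t>0$, the vector $\sqrt{p_tq_t}/a_t$ is a probability distribution. Summing over sequences with $pq>0$ therefore gives
$$\sum\sqrt{pq}\,\prod_ta_t^{-1}\le1,\tag{2}$$
with equality if $a_t$ is always positive.

Since $\prod a_t^{-1}\ge1+X/2$, we get $\sum\sqrt{pq}\,X\le h^2(p,q)$. The lower bound in (a) follows from $p\le2\sqrt{pq}+(\sqrt p-\sqrt q)^2$.

For the upper bound we use
$$\sqrt{pq}\le3p+(\sqrt p-\sqrt q)^2/8.\tag{3}$$
Suppose first that $X\le1$ always. Then $\prod a_t^{-1}\le e^X\le1+2X$. Equality in (2), followed by (3), gives
$$h^2/2\le2\sum\sqrt{pq}\,X\le6E_pX+h^2/4,$$
so $h^2\le24E_pX$.

In general, stop the sequence just before the step that would take the partial sum of $X$ above $1$. The stopped laws have squared distance $h_0^2\le24E_p\min(1,X)$. Completing the sequences adds at most $2\sum\sqrt{pq}$ to this, where the sum is over the histories that were stopped early. By (3),
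$$h^2\le\tfrac54h_0^2+6\,p(X>1)\le36E_p\min(1,X).$$

For (b), let $M$ be the largest expectation under $p$, over all histories, of the remaining part of $X$. Splitting at the step where the partial sum first exceeds $1$ gives
$$E_pX\le E_p\min(1,X)+(2+M)\,p(X>1)\le3(3+M)h^2(p,q).$$
The same inequality holds after every history. Thus $M\le(3+M)/2$, so $M\le3$. □

### 3.2 Candidate models

Let $T\ge2$ and put $n=\lceil7d\log_2T\rceil$. By Lemma 1 we may assume $b\le2D$. Regret never exceeds $(1+c)T$, so for the bound we shall prove we may also assume $n\le T$ and $b\le T/4$.

Round $P$ to a model whose entries are multiples of $T^{-4}$, moving each row by at most $dT^{-4}\le T^{-3}$ in total variation. For any controller, this changes the law of $T$ steps by at most $T^{-2}$ and the expected return by at most $(1+c)/T$.

After doubling $b$, we may therefore assume that $P$ belongs to a finite set $\mathcal M_0$. This is the set of models on the grid that satisfy (1), each with its own gain. If $2D\le T$, we also require that every state can be reached from every other within $2D$ steps with probability at least $1/3$. From now on,
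$$b\le4D,\qquad b\le T/2,\qquad|\mathcal M_0|\le T^{5d}.$$

The algorithm keeps shrinking subsets $\mathcal M$ of $\mathcal M_0$. Given $m$ independent samples of a row or of a record, a *test* deletes every model whose log-likelihood is more than $2n$ below the maximum over $\mathcal M_0$. The following bound is standard.

**Lemma 3** *With probability at least $1-T^{-5}$, a test keeps $P$, and every model it keeps predicts the sampled law to within $h^2\le4n/m$.*

Proof. Let $L_\psi$ be the likelihood of a model $\psi$ whose prediction is at distance $h$ from the truth. Then $E\sqrt{L_\psi/L_P}\le e^{-mh^2/2}$. By Markov's inequality, $\log L_\psi-\log L_P\le2n-mh^2$ for all $\psi$, except with probability $|\mathcal M_0|e^{-n}\le T^{-5}$. Both claims follow. □

A test *fails* if the conclusion of Lemma 3 is false. We shall test each row at no more than $T$ sample sizes and begin no more than $T$ other tests. We may regard the samples for each row, and for each other test, as drawn in advance. So the probability of any failure is at most $1/T$, and the steps after a failure contribute $O(1+c)$ to the regret. All counts below refer to runs that start before time $T$ and before any failure.

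Fix a length $N\le T$. A plan $e$ of length $N$ from $s$ is *optimistic* for $\mathcal M$ if, for some $\theta\in\mathcal M$, the pair $(\theta,e)$ maximizes $E_\theta G$ over all models in $\mathcal M$ and all such plans. The *disagreement* of $\mathcal M$ on a plan at interval $j$ is
$$\Delta_j(e)=\max_{\theta,\psi\in\mathcal M}h^2(\theta_{e,j},\psi_{e,j}).$$

The next lemma bounds the loss of an optimistic plan by a *squared* distance. Like Hansen's pruning heuristic, its proof bounds the rest of a plan by what could be earned if the current state were revealed for free.

**Lemma 4** *If $P\in\mathcal M$ has gain $g$ and $e$ is optimistic for $\mathcal M$, then*
$$Ng-E_PG\le4B+160(1+c)N\Delta_N(e).$$

Proof. First consider any model in $\mathcal M_0$, with gain $g'$, and put $w=Ng'+2B-EG\ge B$. Let $x_t$ be the net reward at step $t$ minus $g'$, so that $|x_t|\le1+c$. Let $F_t$ be the expectation of $\sum_{u>t}x_u$ given the complete history through step $t$, including hidden states and rewards.

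Given that history, the remainder of $e$ is a plan from a known state. So (1) gives $F_t\le B$, and hence $|F_t|\le2B-F_t$. Using (1) again,
$$E(2B-F_t)=w+E\sum_{u\le t}x_u\le w+B\le2w.$$
Therefore
$$\operatorname{Var}G\le\sum_tEx_t^2+2\sum_tE[x_tF_t]\le5(1+c)Nw.\tag{4}$$

Now let $(\theta,e)$ be the maximizing pair. Put $\gamma=E_\theta G-E_PG$ and $h=h(\theta_{e,N},P_{e,N})$. Optimism gives $\gamma\ge0$ and $Ng-E_PG\le B+\gamma$. Thus $w\le3B+\gamma$ under $P$, while $w\le3B$ under $\theta$.

The return is a function of the record. Write the difference of the two laws as $(\sqrt\theta-\sqrt P)(\sqrt\theta+\sqrt P)$ and apply the Cauchy–Schwarz inequality to $G-E_PG$. This gives
$$\gamma\le h\left(\sqrt{\operatorname{Var}_\theta G}+\gamma+\sqrt{\operatorname{Var}_PG}\right).$$

If $h\le1/2$, then (4) yields $\gamma^2\le80(1+c)Nh^2(3B+\gamma)$. So either $\gamma\le3B$ or $\gamma\le160(1+c)Nh^2$. If $h>1/2$, the second alternative holds because $\gamma\le(1+c)N$. □

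### 3.3 Fully observed runs

To *prune rows* is to test each row on all of its samples so far from the runs considered in this subsection. The next lemma is the usual potential argument for exploration, in Hellinger form.

**Lemma 5** *Suppose fully observed runs of length at most $T$ are chosen adaptively, and rows are pruned after each. Call a run of $e$ $\sigma$-informative if, when it starts, some $\theta\in\mathcal M$ has $h^2(\theta_{e,1},P_{e,1})\ge\sigma$. The expected number of $\sigma$-informative runs is $O(n^2/\sigma)$.*

Proof. Let $m_x$ be the number of samples of row $x$ before a run, and let $\nu_x$ be the number obtained during it. Put $Y=\sum_x\nu_x/(1+m_x)$.

By Lemma 3, every $\theta\in\mathcal M$ predicts row $x$ to within $h^2\le8n/(1+m_x)$. Lemma 2(a) then gives
$$h^2(\theta_{e,1},P_{e,1})\le288\,n\,E_P\min(1,Y).$$

The run increases the potential $\sum_x\log(1+m_x)$ by at least $\log(1+Y)\ge\frac12\min(1,Y)$. An informative run therefore increases it by at least $\sigma/(576n)$ in conditional expectation. The potential never decreases and never exceeds $d\log(1+2T)\le n$. □

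For the rest of this subsection and the next, suppose that $2D\le T$ and that $N\le T$ is a power of two. Let $K$ be a large absolute constant, to be fixed in Theorem 1, and define
$$\frac1\varepsilon=Kn^6\left(D+N\sqrt{D/b}\right).$$
Since $b\le4D$, we have
$$\varepsilon(D+N)\le\frac2{Kn^6},\qquad\varepsilon^2ND\le\frac1{Kn^6}\cdot\frac bN.\tag{5}$$

The first stage of the algorithm is the survey in Figure 1.

> Start with $\mathcal M=\mathcal M_0$. For each state $s$ in turn, repeat the following.
>
> 1. *Check*: If $\Delta_1(e)\le\varepsilon D$ for every plan $e$ of length $D$ from $s$, go on to the next state.
> 2. *Probe or travel*: If the current state is $s$, run a plan that violates the check. Otherwise choose any $\theta\in\mathcal M$ and run a plan that, under $\theta$, reaches $s$ within $2D$ steps with probability at least $1/3$, stopping on arrival. In both cases observe at every step.
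> 3. *Eliminate*: Prune rows.

Figure 1: The survey.

**Lemma 6** *The survey takes $O(n^2/\varepsilon)$ steps in expectation. When it ends, every plan $f$ of length at most $j$, from any state, satisfies*
$$\Delta_1(f)\le\sigma_j:=36\,\varepsilon(D+j).\tag{6}$$

Proof. By the triangle inequality every probe is $(\varepsilon D/4)$-informative. So there are $O(n^2/(\varepsilon D))$ probes in expectation.

A travel run that succeeds with probability less than $1/6$ under $P$ is $(1/36)$-informative. So there are $O(n^2)$ of these in expectation. The expected number of other travel runs is at most six times the expected number of arrivals. Every arrival, except possibly the last, is followed by a probe or by a change of target.

Each run takes at most $2D$ steps, which proves the first claim. For (6), split $f$ into $\lceil j/D\rceil$ or fewer pieces of length at most $D$ and apply Lemma 2(a). □

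### 3.4 Choosing the audit interval

After the survey, time is divided into runs of length $N$. Each run ends with an observation, so the next starts in a known state. Every state $s$ has its own copy of the procedure in Figure 2, which controls the runs that start at $s$. The tolerances are
$$\tau_j=\frac{\varepsilon N}j+\frac bN,\qquad j=1,2,4,\dots,N.$$

> 1. *Initialization*: Let $\mathcal M$ be a copy of the set left by the survey.
> 2. *Planning*: Choose a plan $e$ of length $N$ from $s$ that is optimistic for $\mathcal M$.
> 3. *Convergence test*: If $\Delta_j(e)\le\tau_j$ for all $j=1,2,4,\dots,N$, use $e$ with audit interval $N$ in all later runs from $s$.
> 4. *Audit*: Otherwise let $\ell$ be the smallest $j$ that violates this condition. Use $e$ with audit interval $\ell$ in the next $\lceil Kn^3/\tau_\ell\rceil$ runs from $s$.
> 5. *Elimination*: Test $\mathcal M$ on the records of these runs and go to step 2.

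Figure 2: The procedure for state $s$.

We call one execution of steps 4 and 5 a *round at interval $\ell$*. The law of a block of length $\ell$ is a polynomial of degree $\ell$ in the model. Treating its monomials as separate unknowns would give an enormous bound on the number of rounds. We show instead that the nonlinear part is negligible at the interval chosen in step 4.

Fix a plan $e$ of length $N$ and a list of models $\theta^1,\dots,\theta^k$ in the current set $\mathcal M$. Consider a process that draws a fresh uniformly random model from the list every $j$ steps. Let $\mu_j$ be the law of its record at audit interval $j$, so that its blocks have conditional laws
$$m_f=\frac1k\sum_i\theta^i_f.$$
The law $\mu_1$ depends only on the average model $\frac1k\sum_i\theta^i$. When we compare laws with different audit intervals, we first reduce both to the record at the longer interval.

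**Lemma 7** *If $K$ is large enough, the following hold for all powers of two $j,\ell\le N$, with $C$ independent of $K$.*

*(a) For every $\psi\in\mathcal M$, we have $h^2(\psi_{e,j},\mu_j)\le648\max_ih^2(\psi_{e,j},\theta^i_{e,j})$. Moreover, Lemma 2(b) applies, block by block, to any two of the laws $\mu_j$ and $\psi_{e,j}$ with $\psi\in\mathcal M$.*

*(b) $h(\mu_1,\mu_\ell)\le Ck\sum_{j<\ell}\sqrt{\sigma_j\Delta_j(e)}$, where the sum is over powers of two.*

Proof. By (5), we can take $K$ so large that $648\sigma_N\le1/6$. After any sequence of blocks, the remainder of $e$ is a plan of length at most $N$ from a known state. By (6), Lemma 2(b) thus applies to any two models in $\mathcal M$. Lemma 2 and convexity give
$$h^2(\psi_{e,j},\mu_j)\le36E_\psi\sum_fh^2(\psi_f,m_f)\le\frac{36}k\sum_iE_\psi\sum_fh^2(\psi_f,\theta^i_f)\le648\max_ih^2(\psi_{e,j},\theta^i_{e,j}).$$
Here $f$ ranges over the plans of the successive blocks. The same bound holds for every continuation, where its right side is at most $648\sigma_N\le1/6$. This proves (a).

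For (b) we compare $\mu_j$ with $\mu_{2j}$. For a plan $f$ of length $j$, put
$$I(f)=\frac1k\sum_i\chi^2(\theta^i_f\|m_f).$$
Since $\theta^i_f\le km_f$, we have
$$I(f)\le4\sum_ih^2(\theta^i_f,m_f)\le4k\sigma_j.\tag{7}$$
The second inequality uses convexity and (6).

Audit both processes at interval $j$ and group the blocks in pairs. Condition on the earlier pairs. Let $f$ be the plan of the first block in the next pair, with outcome $o$. Let $f'$, which depends on $o$, be the plan of the second block, with outcome $o'$.

The process that redraws every $j$ steps gives the pair the law $q=m_f(o)m_{f'}(o')$. The process that redraws every $2j$ steps gives it the law $p=\frac1k\sum_i\theta^i_f(o)\theta^i_{f'}(o')$, which vanishes wherever $q$ does. Write
$$\theta^i_f(o)=m_f(o)(1+u_i),\qquad\theta^i_{f'}(o')=m_{f'}(o')(1+v_i).$$
Because $\sum_iu_i=\sum_iv_i=0$, the first-order terms cancel:
$$p/q-1=\frac1k\sum_iu_iv_i.$$
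Apply the Cauchy–Schwarz inequality and sum first over $o'$. This gives
$$\chi^2(p\|q)\le E_q\left[\frac1k\sum_iu_i^2\cdot\frac1k\sum_iv_i^2\right]\le I(f)\max_{f'}I(f')\le4k\sigma_jI(f).$$

Now apply Lemma 2(a) to the sequence of pairs, followed by (7), Lemma 2(b) and part (a):
$$h^2(\mu_j,\mu_{2j})\le Ck\sigma_j\sum_iE_{\mu_j}\sum_fh^2(\theta^i_f,m_f)\le Ck\sigma_j\sum_ih^2(\theta^i_{e,j},\mu_j)\le Ck^2\sigma_j\Delta_j(e).$$
Reducing all records to interval $\ell$ and using the triangle inequality proves (b). □

**Theorem 1** *If $K$ is a large enough absolute constant then, as long as no test fails, the procedure for each state starts fewer than $n$ rounds at each interval.*

Proof. Suppose it starts $n$ rounds at interval $\ell$, with plans $e_1,\dots,e_n$ in chronological order. When the $i$th of these starts, the triangle inequality provides a model $\psi^i\in\mathcal M$ with
$$h^2(\psi^i_{e_i,\ell},P_{e_i,\ell})>\tau_\ell/4.\tag{8}$$

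Regard these models as vectors with $d$ entries. Their subset sums take at most $(nT^4+1)^d\le T^{6d}<2^n$ values, so two different sets of indices have the same sum. Removing their common elements leaves disjoint sets $J$ and $J'$ with the same sum. The entries of every model add up to $|S||A|$. So $J$ and $J'$ have the same size $k\ge1$ and the same average model.

Let $i_0$ be the smallest index in $J\cup J'$, and say that $i_0\in J$. Put $e=e_{i_0}$ and $\psi=\psi^{i_0}$. All models indexed by $J\cup J'$ belong to the set $\mathcal M$ at the start of round $i_0$. Those with $i\ne i_0$ also survive the test that ends this round, so
$$h^2(\psi^i_{e,\ell},P_{e,\ell})\le\rho:=\frac{4\tau_\ell}{Kn^2}\qquad(i\in J\cup J',\ i\ne i_0).\tag{9}$$

We apply Lemma 7 to this set $\mathcal M$ and this plan $e$. The minimality of $\ell$ gives $\Delta_j(e)\le\tau_j$ for $j<\ell$. By (5),
$$\sigma_j\tau_j\le72\varepsilon^2ND+36\varepsilon(D+N)\frac bN\le\frac{144\,\tau_\ell}{Kn^6}.$$
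The sum in Lemma 7(b) has at most $n$ terms, and $k\le n$. Hence $h^2(\mu_1,\mu_\ell)\le C\rho$ for each of the two lists.

The two lists have the same $\mu_1$. By (9) and Lemma 7(a), the list $J'$ has $h^2(\mu_\ell,P_{e,\ell})\le C\rho$. By the triangle inequality, so does the list $J$.

Let $m_f$ denote the block laws for the list $J$. Lemma 2(b) gives
$$E_P\sum_fh^2(m_f,P_f)\le C\rho,\qquad E_P\sum_fh^2(\psi^i_f,P_f)\le18\rho\quad(i\in J,\ i\ne i_0).\tag{10}$$

It remains to isolate $\psi$. Put $\nu_f=\frac1k\psi_f+(1-\frac1k)P_f$. Convexity gives
$$h^2(\nu_f,m_f)\le\frac1k\sum_{i\in J,\,i\ne i_0}h^2(\psi^i_f,P_f).$$
Pointwise we have $\nu_f-P_f=(\psi_f-P_f)/k$ and $\sqrt{\nu_f}+\sqrt{P_f}\le2(\sqrt{\psi_f}+\sqrt{P_f})$. Hence $h(\psi_f,P_f)\le2k\,h(\nu_f,P_f)$.

Combining these two estimates with (10) and Lemma 2(a), we obtain
$$h^2(\psi_{e,\ell},P_{e,\ell})\le36E_P\sum_fh^2(\psi_f,P_f)\le Ck^2\rho\le C\tau_\ell/K.$$
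The constant $C$ does not depend on $K$. For large $K$ this contradicts (8). □

### 3.5 Regret

**Theorem 2** *For every $T\ge2$ there is a learner that, given $b$ and $D$, has regret*
$$O\!\left((1+c)(d\log T)^6\min\{(bD)^{1/4}T^{1/2},\ b^{1/3}T^{2/3}\}\right)$$
*on every model satisfying the span and diameter conditions. In particular, a finite diameter bound alone gives regret $O((1+c)(d\log T)^6\sqrt{DT})$.*

Proof. Define the *shortfall* of a stretch of $t$ steps to be $tg$ minus its net reward, with audit costs included. By (1), the regret is at most $B$ plus the expected shortfall of all $T$ steps. The shortfall of one step lies in $[-1,1+c]$. So we may complete a last, unfinished run of length $N$ at the price of adding $N$ to the bound. We sum the conditional expected shortfalls of the runs, having already accounted for failed tests.

Put $U=(bD)^{1/4}\sqrt T$ and $W=b^{1/3}T^{2/3}$.

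*Case 1: $D$ is finite and $n^5D\le U$.* Then $U\le W$ and $2D\le T$. The number $b^{3/4}D^{-1/4}\sqrt T/n^5$ lies between $\sqrt{bD}\ge1$ and $T$. Let $N$ be the largest power of two not exceeding it, and use Figures 1 and 2. With this choice,
$$1/\varepsilon=O(nU),\qquad bT/N=O(n^5U).$$

By Lemma 6, the survey has expected shortfall $O((1+c)n^2/\varepsilon)$.

Consider a run in a round at interval $\ell\ge2$. Here $\Delta_N(e)\le\Delta_{\ell/2}(e)\le\tau_{\ell/2}\le2\tau_\ell$. By Lemma 4, its expected shortfall is at most
$$4B+320(1+c)N\tau_\ell+cN/\ell=O((1+c)\tau_\ell/\varepsilon).$$
We have used $b\le N\tau_\ell$, $N\le1/\varepsilon$ and $N/\ell\le\tau_\ell/\varepsilon$. For $\ell=1$ the shortfall is at most $(1+c)N\le(1+c)\tau_1/\varepsilon$, so the same estimate holds.

A round occurs only if $\tau_\ell<2$, so it has $O(n^3/\tau_\ell)$ runs. By Theorem 1 there are at most $n|S|(1+\log_2N)\le n^2$ rounds. Together they contribute
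$$O((1+c)n^5/\varepsilon)=O((1+c)n^6U).$$

A run made after the convergence test has been passed has $N\Delta_N(e)\le\varepsilon N+b\le2b$. Its expected shortfall is $O(B)$ by Lemma 4. These runs contribute $O(BT/N)=O((1+c)n^5U)$.

*Case 2: $D=\infty$ or $n^5D>U$.* Then $W\le n^{5/3}U$. Let $N=\lceil(b^2T)^{1/3}\rceil$, omit the survey, and keep a single set $\mathcal M$, initially $\mathcal M_0$. Before each run, choose an optimistic plan $e$ from the current state. If $\Delta_1(e)>b/N$, run it fully observed and prune rows. Otherwise run it with audit interval $N$.

By Lemma 5 there are $O(n^2N/b)$ runs of the first kind in expectation, each with shortfall at most $(1+c)N$. By Lemma 4 each run of the second kind has expected shortfall $O(B)$. The total is
$$O\big((1+c)(n^2N^2/b+bT/N)\big)=O((1+c)n^2W)=O\big((1+c)n^4\min(U,W)\big).$$

In both cases the terms $B$ and $N$ are within the stated bound. The last assertion follows from Lemma 1. □

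## 4 Example

We now show that the dependence on the diameter is necessary. The example is a combination lock, a familiar device in lower bounds for POMDPs (e.g., Krishnamurthy, Agarwal, & Langford, 2016). Here the lock is entered so rarely that watching it is expensive. A wrong combination silently stops production until the machine is repaired.

**Theorem 3** *Let $c=1$. For all large $T$ there is a family of models with $O(\log T)$ states, three actions, rewards in $\{0,1\}$, $|Z|=1$, $b=1$ and $D=O((T\log T)^{2/3})$, such that every learner has regret $\Omega(T^{2/3}/(\log T)^{1/3})$ on some member.*

Proof. Put
$$m=1+\lceil\log_2 8T\rceil,\qquad Q=\left\lfloor\tfrac1{10}(T^2/m)^{1/3}\right\rfloor,\qquad p=\frac1{8Q}.$$
The models are indexed by a *key* in $\{0,1\}^{m-1}$. Time is divided into *periods* of $m$ steps.

A state consists of a phase in $\{0,\dots,m-1\}$, which advances cyclically, and a mode, which is *home*, *right*, *wrong* or *broken*. The process starts at home in phase $0$, and unreachable states are discarded. The actions are $0$, $1$ and *repair*. Repair earns reward $0$ and sets the mode to home. The other two actions earn $0$ in the broken mode and $1$ otherwise. They change the mode only in the following ways.

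1. In phase $0$, home becomes right if a coin tossed for this period shows heads. This has probability $p$.
2. In phase $i\ge1$, right becomes wrong unless the action equals the $i$th bit of the key.
3. In phase $m-1$, after rule 2 has been applied, right becomes home and wrong becomes broken.

From any state, repairing once and then playing the key loses at most $1$. So (1) holds with $g=b=1$. Any state can be reached by repairing, waiting for heads and acting suitably, so the diameter is at most $m(1/p+3)=O(mQ)$. From the initial state $V_T=T$. The regret is therefore the expectation of the *loss*, defined as the number of observations plus the number of steps with reward $0$.

Define a *null* model in which rule 2 treats every bit as incorrect. Run the learner on the null model and on the model with a uniformly random key, using the same coins and the same internal randomness. Consider three events in the null run.

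- $E_1$: in some period the learner's actions in phases $1,\dots,m-1$ spell the key.
- $E_2$: one of the first $Q$ observations shows the mode right or wrong.
- $E_3$: the loss is at most $Q$.

Outside $E_1\cup E_2$, the two runs have the same actions and rewards up to and including the purchase of observation $Q+1$, if there is one. So a loss of at most $Q$ in the keyed run implies $E_1\cup E_2\cup E_3$. We show that each event has probability at most $1/8$.

The null run is independent of the key, so $\Pr(E_1)\le T/2^{m-1}\le1/8$.

The learner receives no information between observations. Whether it observes at all during a period is thus determined before that period's coin is tossed. The event $E_2$ requires heads in one of the first $Q$ periods in which it observes. Hence $\Pr(E_2)\le pQ=1/8$.

For $E_3$, put $M=\lfloor T/(4Qm)\rfloor$ and consider $2Q$ consecutive windows of $2M$ periods each. Call a window *quiet* if it contains no observation and no repair. Whether a window is quiet is determined at its start. On $E_3$, at least $Q$ windows are quiet.

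Call a quiet window a *hit* if one of its first $M$ coins shows heads. In a hit, the machine is broken throughout the second half of the window, which loses $Mm$. For large $T$ we have $pM\le1$. Successive quiet windows are then hits independently, each with probability $1-(1-p)^M\ge pM/2$. If there are fewer than $Q$ quiet windows, extend this sequence by independent trials.

The number of hits in the first $Q$ trials is binomial with mean at least $M/16$, which tends to infinity with $T$. By Chebyshev's inequality it is at least $M/32$ with probability at least $7/8$. That many hits would give a loss of at least
$$\frac{M^2m}{32}=(1-o(1))\frac{T^2}{512\,Q^2m}>Q.$$
Hence $\Pr(E_3)\le1/8$.

The keyed run therefore has loss greater than $Q$ with probability at least $5/8$. So the regret is at least $5Q/8$ for some key. □

**Corollary** *Let $c=b=1$ and $\alpha,\beta\ge0$. There is a learner that, given a finite diameter bound $D$, always has regret at most $\operatorname{poly}(d,\log T)\,D^\alpha T^\beta$, if and only if $\beta\ge1/2$ and $2\alpha+3\beta\ge2$.*

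Proof. Suppose the two inequalities hold, and put $\lambda=\min(1,4\alpha)$. Then
$$\min\{D^{1/4}T^{1/2},\ T^{2/3}\}\le D^{\lambda/4}T^{2/3-\lambda/6}\le D^\alpha T^\beta,$$
so Theorem 2 provides the learner.

Conversely, the family in Theorem 3 has $d=O(\log^2T)$, which forces $2\alpha/3+\beta\ge2/3$. Models with one state include two-armed Bernoulli bandits. Their minimax regret is $\Omega(\sqrt T)$ even when every reward is seen for free (Auer et al., 2002), which forces $\beta\ge1/2$. □

## 5 Conclusion

The option to buy the state and the accumulated reward makes every finite POMDP with a known diameter bound learnable from one trajectory, with $\sqrt T$ regret and a polynomial coefficient. It need not be optimal to use this option at finite intervals, or at all. At bounded span and unit cost, the price of the hidden state is a factor $D^{1/4}$, and this exponent cannot be lowered while the coefficient remains polynomial.

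These results concern the amount of experience needed. The algorithm searches exponentially large sets of models and plans, and we have not tried to optimize the power of $d\log T$. It remains open whether the same regret can be achieved with polynomially many calls to a planner for known models. The exact dependence on $c$ and $b$ is also open. So is the best exponent of $D$ when rewards are visible at every step, since our upper bound covers that case but our example does not.
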